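# Delay Performance Limits of Rayleigh Fading Links with Long Slots: Ideal Acknowledgments in Place of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-latency wireless links often spend part of each slot on training so that the transmitter can adapt its rate. We ask how far this design is from the best possible. We consider single-antenna Rayleigh block fading with $n$ symbols per slot, a per-slot energy constraint and no prior channel knowledge. Arrivals are constant and below the ergodic capacity, error detection is ideal, and the terminals share randomness. For all large $n$ and every deadline of $w$ slots, we determine the logarithm of the smallest delay violation probability, over all codes with output feedback, up to $O(1+w/n)$. Up to this error, the link behaves like a capacity-achieving link that loses $\frac12\ln n$ nats per slot. This is attained without pilots and with one acknowledgment bit per slot. In contrast, sending pilots followed by one separately decoded codeword loses at least a constant times $n^{2/3}(\ln n)^{1/3}$ nats per slot, even under queue-aware adaptation. We also find the leading term of the gap between the ergodic capacity and the maximum arrival rate, at a fixed violation probability, as $n$ and $w$ grow.

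## I. Introduction

Industrial control and similar machine-to-machine applications generate data periodically and need it delivered before a deadline with very high probability. On a fading link, a common way to meet this requirement is rate adaptation. Each slot begins with a training sequence, the channel estimate is fed back, and the rest of the slot carries a codeword whose rate suits the estimate. Schiessl et al. [1] analyzed the queue in front of such a link, accounting for both estimation errors and finite blocklength. They optimized the rate and the training length, and found numerically that adaptation clearly outperforms transmission at a fixed rate.

This leaves open how much a different design could gain, and whether the transmitter needs channel state information (CSI) at all. Hybrid automatic repeat request (HARQ) needs only acknowledgments, but it wastes the part of the last slot that the decoder did not need. Coding many packets together makes this waste rarer, but forces the oldest packet to wait for the others. We show that both losses can be controlled at once.

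In information theory, the closest earlier work is due to Sahai [2]. He bounded the exponential decay of the error probability with the deadline for discrete memoryless channels with feedback. For symmetric channels he attained the bound by incremental redundancy, given a low-rate error-free forward link that plays the role of our error detection. His result concerns a fixed channel and determines the logarithm of the error probability up to $o(w)$. Our converse combines his idea of examining past windows of all lengths with a bound of the Verdú–Han type [3]. Yang et al. [4] and Lancho et al. [5] studied block codes without feedback on the noncoherent Rayleigh channel. Our decoding metric is a simplified form of their information density, used with threshold decoding as in [6].

In the networking literature, delay is usually analyzed through effective capacity [7] or stochastic network calculus [8]. Given HARQ protocols have been evaluated under queueing constraints in [9], [10], and at finite blocklength in [11]. Two ingredients of our scheme appear in work on throughput: sharing a slot between packets [12], [13], and using short increments where decoding is likely to succeed [14]. We place the short increments differently, namely where decoding succeeds *when a deadline violation is developing*. We are not aware of an earlier characterization of the optimal delay violation probability for this channel.

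Under the assumptions stated in the abstract, we make three contributions:

- We determine the optimal delay violation probability within a factor $e^{O(1+w/n)}$ for large $n$ (Theorem 1). The converse allows full output feedback, whereas the scheme uses only acknowledgments. For $w\le n$, the scheme is optimal within a constant factor.
- We bound all policies of the type studied in [1], including queue-aware ones (Theorem 2). For large $n$, their violation probability is at least $c\,e^{c'w(\ln n/n)^{1/3}}$ times that of our scheme, with constants $c,c'>0$.
- We find the maximum arrival rate at a fixed violation probability as $n,w\to\infty$ (Theorem 3). If the deadline is $D$ symbols and any sufficiently long slot may be chosen, the optimal gap to the ergodic capacity is asymptotic to an explicit multiple of $(\ln D/D)^{1/2}$. For training-based policies, it is at least of order $(\ln D/D)^{1/4}$.

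Sec. II describes the model and Sec. III contains the analysis. Sec. IV gives a numerical example, and Sec. V concludes.

We measure information in nats and write $x^+=\max\{x,0\}$. The letters $c,c'$ denote positive constants that may change from line to line and do not depend on $n$ or $w$. Throughout,
$$\eta=\frac{\ln n}{2n}.$$

## II. System Model

In slot $t=1,2,\dots$, the receiver observes
$$Y_t=\sqrt{\bar\gamma}\,H_tX_t+Z_t\in\mathbb C^n,\qquad \|X_t\|^2\le n.$$
The coefficients $H_t$ and the entries of the $Z_t$ are independent $\mathcal{CN}(0,1)$ variables. Both terminals know the average SNR $\bar\gamma$, which is fixed throughout, and neither knows $H_t$. The instantaneous capacity $C_t=\ln(1+\bar\gamma|H_t|^2)$ has mean $\bar C$ and variance $\sigma^2$. All its exponential moments are finite.

### A. Queueing Model

One packet arrives at the start of each slot. The packets are independent and uniform on $\lceil e^{nR}\rceil$ values, where $R$ is the arrival rate. As in [1], data is never dropped, and the delay violation probability is
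$$p_{\rm v}(w)=\sup_t\ \mathbb P\{\text{packets }1,\dots,t\text{ are not all correctly decoded at the end of slot }t+w\}.$$

### B. General Transmission Schemes

In a *scheme*, each transmitted symbol may depend on the packets that have arrived, on all earlier channel outputs, and on randomness shared with the receiver.

The model of [1] assumes that decoding failures are always detected. We keep this assumption: after each slot, the receiver may submit one guess and learn whether it is correct. More generally, a scheme may give the receiver one error-free *detection bit* per slot. This bit may be any function of the packets that have arrived, the outputs and the shared randomness.

An *acknowledgment scheme* sends no pilots and feeds back only one bit per slot, which says whether a guess was confirmed.

### C. Training-Based Policies

A *training-based policy* chooses a training length $m\le n$ at the start of each slot and sends $m$ unit-power pilots. After seeing their outputs, it chooses a rate $r$ for the remaining $n'=n-m$ symbols. Both choices may be randomized and may depend on the whole history, including the backlog.

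The service is $S=n'r$ if decoding succeeds and $S=0$ otherwise. The backlog follows $Q_t=(Q_{t-1}+nR-S_t)^+$ with $Q_0=0$, and $p_{\rm v}(w)=\sup_t\mathbb P\{Q_t>nRw\}$.

We assume only that, given the history, the pilot outputs, $r$ and $H$,
$$\mathbb P\{\text{success}\}\le\frac{8}{n'(r-C)^2}\qquad\text{whenever }r>C.\tag{1}$$
The normal approximation used in [1] satisfies (1) by Chebyshev's inequality.

So does every block code with equiprobable messages and energy at most $n'$ that is decoded from this slot alone, even if the decoder knows $H$. Its information density relative to the output law $\mathcal{CN}(0,e^CI)$ has mean at most $n'C$ and variance at most $n'$. Splitting at the threshold $n'(r+C)/2$ bounds the success probability by $4/(n'(r-C)^2)+e^{-n'(r-C)/2}$, which implies (1).

### D. Problem Statement

Let $p^*(n,w,R)$ be the infimum of $p_{\rm v}(w)$ over all schemes, and let
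$$R^*(n,w,\varepsilon)=\sup\{R:\ p^*(n,w,R)\le\varepsilon\}.$$
We seek these two limits, and ask how closely acknowledgment schemes and training-based policies approach them.

## III. Analysis

Sec. III-A states the main theorem. Its lower bound is proved in Sec. III-B and its upper bound in Secs. III-C and III-D. We then turn to training-based policies and to the maximum arrival rate.

### A. Queueing Analysis

Let $\Lambda(\theta)=-\ln\mathbb E[e^{-\theta C}]$. The effective capacity $C_{\rm e}(\theta)=\Lambda(\theta)/\theta$ decreases strictly from $\bar C$ to $0$ on $(0,\infty)$, and
$$C_{\rm e}(\theta)=\bar C-\sigma^2\theta/2+O(\theta^2)\qquad(\theta\to0).\tag{2}$$
Let $\mathbb P_\theta$ be the law under which the density of each $H_t$ is multiplied by $e^{-\theta C_t+\Lambda(\theta)}$. The noise is unchanged. The mean capacity under this law is $\mu(\theta)=\Lambda'(\theta)$, and strict concavity of $\Lambda$ gives $\mu(\theta)<C_{\rm e}(\theta)$ for $\theta>0$.

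For $R\in(0,\bar C)$, define $\theta_R$ by $C_{\rm e}(\theta_R)=R$ and put $\mu_R=\mu(\theta_R)$. Since $C_{\rm e}'=(\mu-C_{\rm e})/\theta$, the solution of $C_{\rm e}(\theta)=R+u$ is
$$\theta=\theta_R\Big(1-\frac{u}{R-\mu_R}\Big)+O(u^2).\tag{3}$$

We also use the classical martingale bounds (cf. [15]). Let $V_k$ be a random walk with steps distributed as $C_{\rm e}(\theta)-C$, where $\theta>0$. Then $e^{\theta V_k}$ is a martingale that tends to zero, and the steps are at most $\bar C$. Optional stopping gives
$$e^{-\theta(x+\bar C)}\le\mathbb P\{\sup_kV_k>x\}\le e^{-\theta x},\qquad x>0.\tag{4}$$
An ideal link that serves $nC_t$ nats in slot $t$ therefore has $\ln p_{\rm v}(w)=-w\theta_RR+O(1)$.

**Theorem 1.** *Fix $R\in(0,\bar C)$. There are constants $K$ and $n_0$ such that, for all $n\ge n_0$ and $w\ge1$,*
$$\left|\ln p^*(n,w,R)+w\theta_RR\left(1-\frac{\ln n}{2n(R-\mu_R)}\right)\right|\le K\Big(1+\frac wn\Big).\tag{5}$$
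*The upper bound on $p^*$ is attained by an acknowledgment scheme.*

By (3), the correction in (5) corresponds to a loss of $\frac12\ln n$ nats per slot. For $w\le n/\ln n$, the acknowledgment scheme is within a constant factor even of the ideal link.

### B. Lower Bound for All Schemes

For $x,y\in\mathbb C^\ell$ with $\ell\ge2$ and $\|x\|^2=\ell$, define
$$G=\|y\|^2-|x^{\mathsf H}y|^2/\ell,\qquad j(x,y)=(\ell-1)\ln\|y\|^2-G-\ln(\ell-1)!.$$
With $U=e^{-C}\|y\|^2/\ell$, Stirling's formula gives
$$j(x,y)=(\ell-1)C-\tfrac12\ln\ell+(\ell-1)\ln U+(\ell-1-G)+\rho_\ell,\qquad0\le\rho_\ell\le0.1.\tag{6}$$

**Lemma 1.** *There is a constant $c_0\ge1$, depending only on $\bar\gamma$, with the following property. Suppose that $\theta>0$, $B\ge1$, $z\ge c_0$, $nR\ge B+1$ and*
$$R\ge C_{\rm e}(\theta)-\eta+(B+c_0)/n.$$
*Then every scheme satisfies*
$$p_{\rm v}(w)\ge(1-c_0/z)\,e^{-\theta(Rw+2z+\bar C)}-3e^{-nz-Bw}.$$

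*Proof.* Condition on the shared randomness. Append to each slot one symbol, whose output the scheme ignores, so that the slot has length $\nu=n+1$ and energy exactly $\nu$.

Given the packets and the past, the output of slot $t$ has density
$$p_t(y)=\frac{1}{\pi^\nu(1+\nu\bar\gamma)}\exp\Big(-\|y\|^2+\frac{\bar\gamma|x^{\mathsf H}y|^2}{1+\nu\bar\gamma}\Big)\le\frac{e^{-G}}{\pi^\nu\nu\bar\gamma}.$$
Here $x$ is the input generated along $y$. The formula follows by integrating the product of the conditional symbol densities over $H_t$, so it also holds with feedback.

Define a reference probability density and an information density by
$$q(y)=\frac{(\nu-1)!}{\pi^\nu\|y\|^{2(\nu-1)}}\cdot\frac{\nu}{(\nu+\|y\|^2)^2},\qquad \imath_t=\ln\frac{2p_t(Y_t)}{q(Y_t)}.$$
The factor $2$ accounts for the detection bit. Then
$$\imath_t\le j(X_t,Y_t)+2\ln(1+e^{C_t}U)+\ln(2/\bar\gamma).$$
Using (6), $\ln U\le U-1$ and $\ln(1+e^CU)\le C+U$, we obtain
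$$\imath_t\le(n+2)C_t-n\eta+c+M_t,\qquad M_t=(\nu+1)(U-1)+(\nu-1-G).\tag{7}$$

Condition on all fading coefficients, the packets and the earlier slots. Each input symbol is chosen before its noise sample, and the total energy is $\nu$. The exponential martingale of the partial sums of $X_t^{\mathsf H}Z_t$ therefore shows that $X_t^{\mathsf H}Z_t\sim\mathcal{CN}(0,\nu)$. Moreover,
$$\|Y_t\|^2=\nu\bar\gamma|H_t|^2+2\sqrt{\bar\gamma}\,\Re\{H_t^*X_t^{\mathsf H}Z_t\}+\|Z_t\|^2,\qquad G=\|Z_t\|^2-|X_t^{\mathsf H}Z_t|^2/\nu.$$
Thus $U$ has mean $1$ and variance at most $2/\nu$, while $G$ has mean $\nu-1$ and variance at most $2\nu+2$. Given the fading sequence, the $M_t$ are therefore martingale differences with variance at most $cn$.

Fix a decoding time $T$, and let $\sum^{(k)}$ denote summation over the last $k$ slots up to $T$. Consider the first $k\le T$ with
$$\textstyle\sum^{(k)}(C_{\rm e}(\theta)-C_t)>Rw+2z.$$
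By (4), the probability that such a $k$ exists has a limit of at least $e^{-\theta(Rw+2z+\bar C)}$ as $T\to\infty$.

This $k$ depends only on the fading. Given the fading, Chebyshev's inequality bounds the probability of $\sum^{(k)}M_t>nz+k$ by $cnk/(nz+k)^2\le c/z$. Outside that event, if $c_0$ is large enough, (7) and the hypothesis on $R$ give
$$\textstyle\sum^{(k)}\imath_t\le nR(k-w)-nz-Bk.\tag{8}$$

It remains to show that (8) rarely occurs together with correct decoding. For a fixed $k$, replace the outputs of the last $k$ slots by independent samples from $q$, and their detection bits by fair coins. The $(k-w)^+$ packets that arrive in these slots and are due by $T$ are then decoded correctly with probability at most $e^{-nR(k-w)^+}$. Changing back to the true law gives
$$\mathbb P\{\text{correct decoding and (8)}\}\le e^{-nR(w-k)^+-nz-Bk}\le e^{-nz-Bw-|k-w|}.$$
The sum over $k$ is at most $3e^{-nz-Bw}$. ∎

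*Proof of the lower bound in Theorem 1.* Take $B=\theta_RR+1$ and $z=2c_0$, and choose $\theta$ with $C_{\rm e}(\theta)=R+\eta-(B+c_0)/n$. For large $n$ we have $\theta\le\theta_R$, and the subtracted term in Lemma 1 is at most half of the first term for every $w$. Hence $p^*\ge c\,e^{-\theta Rw}$. Now apply (3) and note that $\eta^2=O(1/n)$. ∎

### C. Transmission without Training

The scheme groups consecutive packets into *batches*. At most two batches are open: the *head*, which contains the oldest undelivered packets, and its *successor*. Packets that have arrived but are neither delivered nor in an open batch are *waiting*. The *airtime* of a batch is the number of symbols spent on it so far, divided by $n$.

The parameters are a number $\theta\ge0$ and integers $\lambda$ and $b_0$. Batch sizes will be specified later. They always lie in $[b_0,n]$, and the sizes of a head and its successor differ by at most a factor of two. For a batch of $b$ packets, put
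$$x^\circ=Rb/\mu(\theta),\qquad\Delta=b^{2/3},\qquad\delta=b^{-1/6}.$$
Unless the transmitter idles, it opens a head if there is none, and the slot proceeds as follows.

1. If the airtime of the head lies in $[x^\circ-\Delta,x^\circ+\Delta)$, the slot is *shared*. The head receives a sub-block of $\lceil\delta n\rceil$ symbols. The successor, opened now if necessary, receives the rest. In any other slot, the head receives all $n$ symbols.
2. For a sub-block of length $\ell$, each possible content of the batch is assigned a fresh independent codeword, uniform on the sphere $\|x\|^2=\ell$. The *score* of a candidate content is the sum of $j/n$ over the sub-blocks of its batch.
3. The receiver submits the best candidate for the head if its score is at least $Rb$. If the guess is confirmed, the head is acknowledged and closed, and any successor becomes the head.
4. A head that is unacknowledged after $\lambda b$ sub-blocks *times out*. All open batches are then closed, and their packets become waiting again.

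A violation typically develops under the law $\mathbb P_{\theta_R}$. For $\theta$ near $\theta_R$, a batch then becomes decodable near airtime $x^\circ$, where its sub-blocks are short. Little capacity is therefore wasted on the paths that lead to a violation.

To measure this waste, let the $i$th sub-block of a batch occupy a fraction $\varphi_i$ of a slot with capacity $C_{(i)}$. Define
$$x_i=\sum_{h\le i}\varphi_h,\qquad I_i=\sum_{h\le i}\varphi_hC_{(h)},\qquad\omega=\max_i\,(I_i-\eta x_i-Rb)^+.$$
Call the batch *early* if it is acknowledged before its first shared slot as head. For $A\ge0$, its *cost* is
$$\xi=\omega+3Rb\,\mathbf 1\{\text{timeout}\}+A\,\mathbf 1\{\text{early}\}.$$
The timeout term covers the packets of both the head and its successor. Finally, put
$$f(b)=b^{-1/7}+\sqrt{b/n}\le2.$$

**Lemma 2.** *Fix $p\ge1$ and a compact set of pairs $(\theta,R)$ in $[0,\infty)\times(0,\infty)$. There are $\lambda$ and $c_1$ such that, for every $A\ge0$ and all sufficiently large $b_0$ (depending on $A$), each batch satisfies*
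$$\mathbb E_\theta[e^{p\xi}\mid\text{history at its opening}]\le e^{c_1f(b)}.$$
*This remains true if the open batches may also be closed at a stopping time. A batch can time out only after its shared slots as head.*

*Proof.* See the Appendix. ∎

Number the batches in order of opening. Consecutive batches overlap, but batch $k$ closes before batch $k+2$ opens. The products of $e^{p\xi_k-c_1f(b_k)}$ over even $k$ and over odd $k$ are therefore both supermartingales. The Cauchy–Schwarz inequality gives
$$\mathbb E_\theta\exp\Big(\frac12\sum_k\big(p\xi_k-c_1f(b_k)\big)\Big)\le1.\tag{9}$$
The sum may run over any set of batches opened within a bounded time, provided that membership is known at opening.

### D. Choice of the Batch Sizes

We use large batches when the backlog is far from both zero and $w$, and small batches near these two ends. Along a typical path to a violation, the sizes below the cap $n$ then change geometrically, which makes the costs summable.

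*Proof of the upper bound in Theorem 1.* Choose $\theta$ with $C_{\rm e}(\theta)=R+\eta$. Apply Lemma 2 on $[0,\theta_R]\times\{R\}$ with $p=\max\{1,2\theta_R\}$, and set
$$\zeta=\frac1{12\lambda},\qquad\kappa=\frac12\min\Big\{1,\frac R{\mu_R}-1\Big\},\qquad A=c_1\Big(2+\frac{32}\kappa\Big).$$
Take $b_0$ and then $n_0$ sufficiently large. In particular, $x^\circ-\Delta\ge(1+\kappa)b$ for all $b\ge b_0$. We may assume $w\ge b_0$, since smaller $w$ are covered by enlarging $K$.

A batch opened when $q$ packets are waiting has size $\lfloor\beta(q)\rfloor$, where
$$\beta(q)=\min\big\{n,\ b_0+\zeta\min\{(q-b_0)^+,(w-q)^+\}\big\}.$$
The transmitter idles if no batch is open and $q<b_0$. A *cycle* is a maximal run of non-idle slots, so each cycle starts with $q=b_0$.

Let $L_t$ be the number of undelivered packets at the end of slot $t$. Then $p_{\rm v}(w)=\sup_t\mathbb P\{L_t>w\}$. An *alarm* occurs the first time in a cycle that $L_t=w+1$. The open batches are then closed, and the cycle is finished in the recovery mode of Step 4.

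*Step 1: Batch sizes.* Let $q_k$ be the number of waiting packets just before batch $k$ of the cycle is opened. If another batch is opened in the cycle before any alarm, there are three cases.

- If batch $k$ reaches a shared slot as head, at least $x^\circ-\Delta$ slots pass between the two openings. Hence $q_{k+1}\ge q_k+\kappa b_k$. In particular, enough packets are waiting to fill the successor.
- If batch $k$ is closed by the timeout of its predecessor, then $q_{k+1}\ge q_k+b_{k-1}\ge q_k+\kappa b_k$.
- If batch $k$ is early, then $q_{k+1}\ge q_k-b_k$.

The factor-two condition holds by induction. In each slot in which batch $k$ is open, either it or its predecessor receives a sub-block. So it is open for at most $3\lambda b_k$ slots. Its successor thus has $0\le q_{k+1}-q_k\le3\lambda b_k$, and $|b_{k+1}-b_k|\le b_k/4+1\le b_k/2$.

If batch $k$ is the head at an alarm, the same lifetime bound gives $w-q_k\le3\lambda b_k$. Hence $b_k\le b_0+b_k/4$, and the open batches together contain at most $4b_0$ packets.

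*Step 2: Summing the terms $f(b_k)$.* Let
$$F(q)=\int_0^q\frac{f(\beta(v))}{\beta(v)}\,dv.$$
For $|v-q_k|\le b_k$ we have $\beta(v)\in[b_k/2,2b_k]$, so the integrand is within a factor four of $f(b_k)/b_k$. By Step 1, $F(q_{k+1})-F(q_k)$ is at least $\kappa f(b_k)/4$ if batch $k$ is not early, and at least $-8$ if it is. In both cases,
$$f(b_k)\le\frac4\kappa\big(F(q_{k+1})-F(q_k)\big)+\Big(2+\frac{32}\kappa\Big)\mathbf 1\{k\text{ early}\}.$$

Up to an alarm, $q_k\le w+1$. The intervals $[0,b_0]$ and $[w,w+1]$ contribute at most $4$ to $F(w+1)$. Each sloping part of $\beta$ contributes at most $\zeta^{-1}\int_1^nf(v)\,dv/v\le9/\zeta$. The part where $\beta=n$ contributes at most $2w/n$. Summing over the batches opened up to the alarm, and using $f\le2$ for the last one, gives
$$c_1\sum_kf(b_k)\le c\Big(1+\frac wn\Big)+A\sum_k\mathbf 1\{k\text{ early}\}.\tag{10}$$

*Step 3: Probability of an alarm.* Suppose that an alarm occurs in slot $T$ of the cycle. Every symbol so far belongs to a batch, so
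$$\sum_{t\le T}(C_t-\eta)\le\sum_k(Rb_k+\omega_k).$$
The acknowledged batches contain at most $b_0+T-w$ packets, and the open ones at most $4b_0$. All other batches are covered by the timeout terms. Therefore
$$\sum_{t\le T}(C_t-R-\eta)\le-Rw+5Rb_0+\sum_k\big(\xi_k-A\mathbf 1\{k\text{ early}\}\big).\tag{11}$$

The left side of (11), multiplied by $\theta$, is $\ln(d\mathbb P/d\mathbb P_\theta)$ for these slots. The last sum has nonnegative terms, and $\theta\le p/2$. By (10), $\theta$ times this sum is at most
$$\frac12\sum_k\big(p\xi_k-c_1f(b_k)\big)+c\Big(1+\frac wn\Big).$$
Change the measure, apply (9) over a finite horizon, and let the horizon grow. This yields
$$\mathbb P\{\text{the cycle has an alarm}\}\le\exp\big(-\theta Rw+c(1+w/n)\big).\tag{12}$$

*Step 4: Recovery.* After an alarm, the transmitter repeatedly sends the oldest $b_0$ packets in $d=\lceil b_0(R+\bar C)/(2\bar C)\rceil$ whole slots. Each attempt uses fresh codewords and is decoded once, at its end. The cycle ends when fewer than $b_0$ packets are available for the next attempt.

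Since $d\bar C-Rb_0\ge b_0(\bar C-R)/2$, the bounds (17)–(19) of the Appendix with $\theta=0$ show that the failure probability of an attempt tends to zero as $b_0\to\infty$, uniformly in $n\ge b_0$. For large $b_0$, the attempts thus change $L_t$ by independent bounded amounts with mean at most $-1$.

Recovery starts from $L_t=w+1$. Attempt $i+1$ can therefore contain a slot with $L_t>w$ only if the first $i$ changes sum to at least $-d$. By Hoeffding's inequality, these probabilities have a bounded sum. So the expected number of slots with $L_t>w$ in a cycle, given an alarm, is at most $c$.

Finally, fix $t$ and sum over the starting slot of the cycle that contains it. All cycles have the same law, and a given slot starts a cycle with probability at most one. Hence $\mathbb P\{L_t>w\}$ is at most the expected number of slots with $L>w$ in one cycle, which is at most $c$ times (12). Applying (3) completes the proof. ∎

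### E. The Cost of Training

Put $d_n=(\ln n/n)^{1/3}$.

**Lemma 3.** *Fix $\theta_1\ge0$. There is $c_2>0$ such that, for large $n$ and all $\theta\in[0,\theta_1]$, every training-based policy satisfies*
$$\mathbb E[e^{-\theta C}(C-S/n)\mid\text{history}]\ge c_2d_n.$$

*Proof.* Condition also on $m$, and write
$$nC-S=mC+(n'C-S)^+-(S-n'C)^+.$$
By (1), the last term has second moment at most $8n$, so its mean is $o(nd_n)$. If $m\ge m_0:=\lceil nd_n\rceil$, the first term proves the claim.

Otherwise $n'\ge n/2$. For the analysis, add $m_0-m$ fictitious pilot observations with independent noise. Given all $m_0$ observations and $r$, we have $H\sim\mathcal{CN}(\hat H,s^2)$ with $s^2=1/(1+\bar\gamma m_0)$. The event $1\le|\hat H|\le2$ has probability at least $c$, and we work on this event. Let $a=s\sqrt{\ln n}/10$, which is of exact order $d_n$, and let $r_0=\ln(1+\bar\gamma(|\hat H|-a)^2)$.

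If $r\le r_0$, the event $|\hat H|\le|H|\le3$ has conditional probability at least $1/3$. On it, $n'C-S\ge n'(C-r)\ge cna$.

If $r>r_0$, consider the disc of radius $a$ centered at $\hat H(1-3a/|\hat H|)$. It contains $H$ with conditional probability at least
$$(a/s)^2e^{-16a^2/s^2}=\frac{\ln n}{100}\,n^{-0.16}\ge d_n.$$
On this disc, $1/2\le|H|\le|\hat H|-2a$, so $r-C\ge ca$. By (1), decoding fails with probability at least $1/2$, and a failure gives $n'C-S\ge cn$.

In both cases $e^{-\theta C}\ge c$ on the event used. The middle term therefore contributes at least $cnd_n$. ∎

**Theorem 2.** *Fix $R\in(0,\bar C)$. There are constants $c_3>0$, $K$ and $n_0$ such that, for all $n\ge n_0$ and $w\ge1$, every training-based policy satisfies*
$$\ln p_{\rm v}(w)\ge-w\theta_RR+c_3w\Big(\frac{\ln n}n\Big)^{1/3}-K.$$

*Proof.* By convexity, $e^{-\theta S/n}\ge e^{-\theta C}(1+\theta(C-S/n))$. Lemma 3 then gives
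$$\mathbb E[e^{\theta(R-S/n)}\mid\text{history}]\ge e^{\theta R-\Lambda(\theta)}+\theta c_2d_n.$$
For $\theta=\theta_R-c_3d_n/R$ with $c_3$ small enough, the right side is at least one.

Let $W_t=\exp(\theta\min\{Q_t/n,R(w+1)\})$ and $g(v)=v-\ln v$. Suppose that $Q_t\le nRw$. Then the ratio $\chi=W_{t+1}/W_t$ is at least $e^{\theta(R-S_{t+1}/n)}$, so its conditional mean is at least one. Since $W_t\ge1$,
$$\mathbb E[g(W_{t+1})-g(W_t)\mid\text{history}]\ge\mathbb E[\chi-1-\ln\chi\mid\text{history}]\ge c.$$
For the last step, note that $C\le R/4$ has positive probability. On that event, (1) gives $S\le nR/2$, and hence $\chi\ge e^{\theta R/2}$, with probability at least $1/2$.

If $Q_t>nRw$, the change in $g(W_t)$ is at least $-e^{\theta R(w+1)}$. As $g(W_t)$ is bounded, averaging over time gives
$$c\,(1-p_{\rm v}(w))\le e^{\theta R(w+1)}p_{\rm v}(w),$$
which proves the claim. ∎

Since $\eta=o(d_n)$, Theorems 1 and 2 show that, for large $n$, a training-based policy has at least $c\,e^{c_3wd_n/2}$ times the violation probability of the acknowledgment scheme. Training thus gains at most a constant factor at any deadline, and it loses an unbounded factor when $wd_n\to\infty$.

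### F. Maximum Arrival Rate

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. As $n$ and $w$ tend to infinity, at any relative speed,*
$$R^*(n,w,\varepsilon)=\bar C-(1+o(1))\left(\frac{\sigma^2\ln(1/\varepsilon)}{2\bar Cw}+\frac{\ln n}{2n}\right).$$
*Acknowledgment schemes attain this expansion.*

*Proof.* Fix $u\in(0,1)$, which will tend to zero at the end.

For the converse, choose a constant $z$ with $1-c_0/z\ge\varepsilon^{u/2}$. Put $B=1$ and
$$\theta=\frac{(1-u)\ln(1/\varepsilon)}{\bar Cw+2z+\bar C}.$$
Suppose that $R\ge C_{\rm e}(\theta)-\eta+(1+c_0)/n$. If $R\le\bar C$, Lemma 1 gives $p^*\ge\varepsilon^{1-u/2}-3e^{-n}>\varepsilon$ for large $n$. If $R>\bar C$, the same follows by applying the lemma with $\theta\to0$. Hence, for large $n$ and every $w\ge1$,
$$R^*(n,w,\varepsilon)\le C_{\rm e}(\theta)-\eta+(1+c_0)/n.\tag{13}$$
Together with (2), this proves the converse.

For achievability, take $R\in[\bar C/2,\bar C]$. Use the scheme of Sec. III-C with $x^\circ=Rb/\bar C$, which corresponds to the original fading law, and with the constant batch size
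$$b=\min\Big\{n,\ \Big\lceil w/\sqrt{\ln\min\{n,w\}}\Big\rceil\Big\}.$$
If fewer than $2b$ packets are undelivered at the start of a slot, the transmitter closes any open batch and idles. Apply Lemma 2 with $p=2$ and $A=0$.

We have $b\to\infty$ and $b=o(w)$. Since $1/w+\eta\ge\sqrt{2\ln n/(wn)}$, we also have
$$\frac{f(b)}b\le\frac2n+\Big(\frac{\sqrt{\ln w}}w\Big)^{8/7}+\frac{(\ln n)^{1/4}}{\sqrt{wn}}=o\Big(\frac1w+\eta\Big).\tag{14}$$

Fix $T$. If slot $T$ is idle, then $L_T<2b\le w$. Otherwise, let the last idle slot be $T-k$. At most $2b+k-L_T$ packets have been delivered since then. Each timeout uses $\lambda b$ sub-blocks, so at most $c(1+k/b)$ batches have been opened. The accounting that led to (11) gives
$$RL_T\le\textstyle\sum^{(k)}(R+\eta-C_t)+4Rb+\sum\xi,$$
where the last sum runs over the batches opened in the last $k$ slots.

For each fixed $k$, (9) and Markov's inequality give
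$$\mathbb P\Big\{\sum\big(\xi-c_1f(b)/2\big)>b+kf(b)/b\Big\}\le e^{-b-kf(b)/b}.$$
These bounds sum to at most $b^{8/7}e^{-b}=o(1)$. Thus, with probability $1-o(1)$ uniformly in $T$,
$$RL_T\le\sup_{k\ge0}\textstyle\sum^{(k)}\big(R+\eta+c_4f(b)/b-C_t\big)+c_4b,$$
where $c_4$ does not depend on $R$. Now put $\vartheta=(1+u)\ln(1/\varepsilon)/(\bar Cw)$ and $R=C_{\rm e}(\vartheta)-\eta-c_4f(b)/b$. By (4),
$$p_{\rm v}(w)\le e^{-\vartheta(Rw-c_4b)}+o(1)=\varepsilon^{1+u}+o(1)<\varepsilon.$$
Equations (2) and (14) complete the proof. ∎

When block fading is produced by frequency hopping, the slot length is itself a design parameter. We assume that it is fixed in advance.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and a sufficiently large $n_0$. Consider all $n\ge n_0$ and $w\ge1$ with $n(w+1)\le D$. As $D\to\infty$,*
$$\max_{n,w}R^*(n,w,\varepsilon)=\bar C-(1+o(1))\sqrt{\frac{\sigma^2\ln(1/\varepsilon)}{2\bar C}\cdot\frac{\ln D}D}.$$
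*Every training-based policy that is implemented by actual codes and has $p_{\rm v}(w)\le\varepsilon$ satisfies $R\le\bar C-c(\ln D/D)^{1/4}$.*

*Proof.* Equation (13) with $u=1/2$ gives $\bar C-R^*\ge c(1/w+\eta)$. A vanishing gap therefore requires $n,w\to\infty$, so Theorem 3 applies. Put $\alpha=\sigma^2\ln(1/\varepsilon)/(2\bar C)$. The minimum of $\alpha n/D+\ln n/(2n)$ is asymptotic to $\sqrt{\alpha\ln D/D}$ and is attained at $n\sim\sqrt{D\ln D/(4\alpha)}$.

A policy implemented by actual codes is a scheme, so its gap is at least $c/w\ge cn/D$. By Lemma 3 with $\theta=0$, its conditional mean service is at most $n(\bar C-c_2d_n)$. By (1), the service has bounded conditional second moments. If $R>\bar C-c_2d_n$, the law of large numbers for martingales therefore gives $p_{\rm v}(w)=1$. Hence the gap is at least $c\max\{n/D,d_n\}\ge c'(\ln D/D)^{1/4}$. ∎

## IV. Numerical Example

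The explicit terms in Theorem 1 follow from $\mathbb E[e^{-\theta C}]=\bar\gamma^{-1}e^{1/\bar\gamma}E_\theta(1/\bar\gamma)$, where $E_\theta$ is the generalized exponential integral. At $\bar\gamma=15$ dB, the ergodic capacity is $\bar C\approx3.00$ nats. The choice $\theta_R=3$ corresponds to $R\approx1.39$ nats, or two bits per symbol, and gives $\mu_R\approx0.476$. The decay per slot in (5) is then approximately $4.18-2.28\ln n/n$.

A batch of $b$ packets normally needs an airtime of about $0.46b$, whereas its shared slots are placed near $2.93b$. They are therefore reached only during unusually long fades.

The constants $K$ and $n_0$ produced by our proofs are large and have not been optimized. In particular, we do not claim that the scheme outperforms rate adaptation at the values $n=250$ and $w=5$ studied in [1].

## V. Conclusions and Future Work

For Rayleigh block fading with long slots and ideal error detection, we determined the optimal delay violation probability up to a factor $e^{O(1+w/n)}$. One acknowledgment bit per slot attains this accuracy. The unavoidable loss is $\frac12\ln n+O(1)$ nats per slot, whereas training followed by a separately decoded codeword loses at least a constant times $n^{2/3}(\ln n)^{1/3}$.

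Two questions remain open. The first is the best constant factor, which decides the comparison at short deadlines. The second is whether the same accuracy can be reached when errors must be detected over the fading channel itself.

## Appendix: Proof of Lemma 2

### A. Two Properties of the Metric

If $\bar X$ is uniform on the sphere $\|x\|^2=\ell$ and $y\ne0$ is fixed, then $G/\|y\|^2$ has density $(\ell-1)v^{\ell-2}$ on $[0,1]$. Hence
$$\mathbb E[e^{j(\bar X,y)}]=\int_0^{\|y\|^2}\frac{v^{\ell-2}e^{-v}}{(\ell-2)!}\,dv\le1.\tag{15}$$

Next, let $x$ be the transmitted codeword and put $N=\ell C-\frac12\ln\ell-j(x,Y)$. We claim that
$$\mathbb E_\theta[e^{sN}]\le e^{c|s|+cs^2\ell},\qquad|s|\le1/4.\tag{16}$$

Condition on $H$. The moment generating function of $\|Y\|^2$ is an exponential, and hence convex, function of $\|x\|^2$. Comparison with a Gaussian input therefore gives $\mathbb E[e^{vU}]\le(1-v/\ell)^{-\ell}$ for all $v<\ell$.

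Let $0<v\le\ell/2$. The inequality $U^v\le e^{v(U-1)}$ gives $\mathbb E[U^v]\le e^{v^2/\ell}$. The identity $U^{-v}=\Gamma(v)^{-1}\int_0^\infty t^{v-1}e^{-tU}dt$ gives
$$\mathbb E[U^{-v}]\le\ell^v\,\Gamma(\ell-v)/\Gamma(\ell)\le e^{(v^2+2v)/\ell},$$
where the last step uses $(\ln\Gamma)'(t)\ge\ln t-1/t$.

The variable $G$ has a gamma distribution with shape $\ell-1$, so $\mathbb E[e^{v(G-\ell+1)}]\le e^{v^2\ell}$ for $|v|\le1/2$. By (6) and Cauchy–Schwarz,
$$\mathbb E[e^{s(N-C)}\mid H]\le e^{3|s|+4s^2\ell}.$$
Since $\mathbb E_\theta[e^{sC}]\le(\mathbb E_\theta[e^C])^{|s|}$, this proves (16).

### B. Fluctuations within a Batch

From now on, all probabilities are under $\mathbb P_\theta$ and conditional on the history at the opening of the batch. Write $\mu=\mu(\theta)$. Constants do not depend on $A$, $b_0$ or $b$.

The batch has at most $\lambda b$ sub-blocks. It has at most $2\Delta/\delta+1\le3b^{5/6}$ shared slots as head, each with $\varphi_i\le2\delta$. It receives at most $6b^{5/6}$ sub-blocks as successor, so it becomes the head before its airtime reaches $x^\circ-\Delta$. In particular, $i-x_i\le9b^{5/6}$. Since $b\le n$, we also have $\eta\le\ln b/(2b)$.

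Let $N^*=\max_i|\sum_{h\le i}N_h|/n$, where $N_h$ is the value of $N$ for sub-block $h$. The score of the true content after $i$ sub-blocks lies between $I_i-i\eta-N^*$ and $I_i+N^*$.

Let $\Xi\ge0$ be the largest amount by which the score of a wrong candidate ever exceeds $Rb+b/n$. There are at most $e^{(nR+1)b}$ candidates. By (15) and the maximal inequality for nonnegative supermartingales, $\mathbb P_\theta\{\Xi>z\}\le e^{-nz}$.

Put $\Psi=N^*+\Xi+b/n$. If sub-block $i$ is sent as head, the decoding rule implies
$$\begin{aligned}I_i&\ge Rb-\Psi&&\text{if it is followed by an acknowledgment,}\\ I_i&\le Rb+i\eta+\Psi&&\text{otherwise.}\end{aligned}\tag{17}$$

For any fixed $u\ge1$, apply (16) with $s=\pm2u/\sqrt{nb}$. The exponents in (16) add up to at most a constant over $\lambda b$ sub-blocks. The maximal inequality and the bound on $\Xi$ then give, for large $b_0$,
$$\mathbb P_\theta\{\Psi>z\}\le c(u,\lambda)\,e^{-uz\sqrt{n/b}}.\tag{18}$$

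Finally, let $\Phi=\max_i|I_i-\mu x_i|$. For $|s|\le1$ and $0\le\varphi\le1$, we have $\mathbb E_\theta[e^{s\varphi(C-\mu)}]\le e^{c_5s^2}$, with $c_5$ independent of $\lambda$. Each $\varphi_i$ is chosen before its slot, so
$$\mathbb P_\theta\{\Phi\ge z\}\le2e^{-sz+c_5\lambda bs^2},\qquad0<s\le1.\tag{19}$$

### C. Bounding the Cost

Take $\lambda$ so large that $\mu(\lambda-1)-R-2\ge\mu\lambda/2$ on the given compact set. At a timeout, the airtime is at least $(\lambda-1)b>x^\circ+\Delta$. This proves the last assertion of the lemma.

At a timeout, (17) and $\lambda b\eta\le b$ also force $\Psi>b$ or $\Phi\ge\mu\lambda b/2$. By (19) with a small fixed $s$, the second event has probability at most $2e^{-c\lambda b}$, with $c$ independent of $\lambda$. We can therefore fix $\lambda$, and take $u$ large in (18), so that
$$\mathbb P_\theta\{\text{timeout}\}\le c\,e^{-(15pR+1)b}.\tag{20}$$

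Let $\mathcal B=\{\Phi+\Psi>\mu\Delta/2\}$. By (18), and by (19) with $s$ of order $b^{-1/3}$,
$$\mathbb P_\theta(\mathcal B)\le c\,e^{-c'b^{1/3}}.$$
Outside $\mathcal B$, two facts hold for large $b_0$:

- Every sub-block before the first shared slot as head has $x_i<x^\circ-\Delta+1$, and hence $I_i+\Psi<Rb$. It causes no acknowledgment and does not contribute to $\omega$.
- The first sub-block with $x_i\ge x^\circ+\Delta$, if there is one, belongs to a shared slot. It has $I_i-i\eta-\Psi>Rb$, so by (17) it is followed by an acknowledgment.

Outside $\mathcal B$, the batch is therefore not early, and only sub-blocks with $\varphi_i\le2\delta$ can contribute to $\omega$.

Let $I^{\rm s}$ be the value of $I_i$ after the last sub-block received as successor, or zero if there is none. Let $C^*=\max_iC_{(i)}$ and $I_0=0$. For every sub-block $i$,
$$I_{i-1}\le Rb+i\eta+\Psi+(I^{\rm s}-Rb)^+.$$
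This follows from (17) if sub-block $i-1$ was sent as head, and from the definition of $I^{\rm s}$ otherwise. Adding $\varphi_iC_{(i)}$ and using $\eta(i-x_i)\le5\delta\ln b$, we obtain
$$\xi\le\Psi+\delta(2C^*+5\ln b)+(C^*+A)\mathbf 1_{\mathcal B}+(I^{\rm s}-Rb)^++3Rb\,\mathbf 1\{\text{timeout}\}.$$

By Hölder's inequality, it suffices to show that each of these five terms has exponential moment of order $5p$ at most $e^{cf(b)}$. We use $\mathbb E_\theta[e^{sC^*}]\le\lambda b\,\mathbb E_\theta[e^{sC}]$ for fixed $s>0$. For large $b_0$, the five moments are bounded as follows.

1. By (18) with $u=10p$, the first is at most $1+c\sqrt{b/n}$.
2. By Jensen's inequality, the second is at most $(cb)^{10p\delta}b^{25p\delta}\le\exp(b^{-1/7})$.
3. By Cauchy–Schwarz, the third is at most $1+e^{5pA}\sqrt{cb\,\mathbb P_\theta(\mathcal B)}\le1+1/b$. Only here does $b_0$ depend on $A$.
4. The fourth is at most $1+e^{-5pRb}(\mathbb E_\theta[e^{5pC}])^{6b^{5/6}}\le1+1/b$.
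5. By (20), the fifth is at most $1+ce^{-b}$.

All these estimates concern only the sub-blocks actually sent, so they remain valid if the batch is closed at a stopping time. ∎
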